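\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Real}{\mathbb R}
\newcommand{\ex}{\mathsf E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}
\begin{frontmatter}

\title{Hamiltonian Monte Carlo with Heavy-Tailed Momentum Distributions:\\ Dimension-Free Convergence on Convex Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the choice of momentum distribution can speed up Hamiltonian Monte Carlo (HMC) by a power of the dimension $d$. The targets have densities proportional to $\psi^{-(d+k)}$, with $\psi$ smooth and convex and $k\ge1$. They include the smooth log-concave, Student and Cauchy distributions. With a Student momentum of three degrees of freedom and an energy-dependent trajectory length, exact HMC converges geometrically on every such target, at a rate that is an absolute constant. In contrast, on the Student target with $k$ degrees of freedom every log-concave momentum, symmetric or not, needs $\Omega(d/k)$ iterations, whatever the mass matrices and trajectory lengths. We determine the order of the number of iterations for every Student momentum between these extremes. On the Student target a separation survives discretization. If the momentum distribution equals the target, the leapfrog map has an exact invariant, and Metropolized HMC mixes from a warm start in $O(\sqrt d)$ gradient evaluations, against $\Omega(d)$ for every log-concave momentum.
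\end{abstract}

\end{frontmatter}

\section{Introduction}

Hamiltonian Monte Carlo (HMC) is a Markov chain method that samples a target $\mu\propto e^{-U}$ on $\Real^d$ with the help of a \emph{momentum distribution} $\nu\propto e^{-V}$ \citep{duane}. An iteration attaches a fresh momentum $p\sim\nu$ to the position $q$, follows the motion
\begin{equation}\label{eq:ham}
\dot q=\nabla V(p),\qquad \dot p=-\nabla U(q)
\end{equation}
for some time, and keeps the final position. The motion conserves volume and the energy $H=U+V$. Hence $\mu$ is invariant for any $\nu$, although in practice $\nu$ is nearly always Gaussian.

\citet{gln} study general and possibly asymmetric momenta, and introduce Alternating Direction HMC (AD-HMC), which runs \eqref{eq:ham} forward and backward in turn. In their experiments they shape $\nu$ after the target, and they leave open when such a choice is guaranteed to converge faster. The evidence on this question has been mixed. \citet{bet16} describes how the random walk of the energy slows HMC down, and suggests Laplace or Cauchy momenta as a remedy. Later, \citet{bet17} reports that non-Gaussian choices tend to do poorly in high dimension. \citet{lfr} show that heavy-tailed momenta can produce negligible moves. They also show that, if the trajectory length is independent of the state, no kinetic energy gives geometric ergodicity on a heavy-tailed target. State-dependent lengths help in a one-dimensional model \citep{lbbg}. Logarithmic and Student kinetic energies have shown gains in experiments \citep{esh,mchmc,almanac}. We know of no earlier proof that a non-Gaussian momentum gains a power of $d$.

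For log-concave targets there is little to gain. With Gaussian momenta and random trajectory lengths, HMC already attains the optimal square-root speed-up over the Langevin diffusion \citep{luwang,el}. This has recently been extended to relative entropy \citep{mitra} and to Metropolized algorithms \citep{bourabee}. For heavy-tailed targets, polynomial rates for kinetic samplers are obtained by \citet{adw} and \citet{bsww}, while \citet{mfy} and \citet{bm} analyze samplers that first transform the state space.

\textbf{Contributions.}
We answer the question for the convex measures of \citet{borell} with index $k\ge1$, whose densities are proportional to $\psi^{-(d+k)}$ with $\psi$ convex. Let $t_r$ denote the Student distribution on $\Real^d$, with density proportional to $(r+|x|^2)^{-(d+r)/2}$, and let $t_\infty$ be the standard Gaussian.
\begin{enumerate}
\item The single momentum $t_3$ is optimal on every target in the class, up to an absolute factor, among momenta of the same speed. One trajectory of mean length $\tau$ does the work of the Langevin diffusion run for time $\tau^2$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:const}).
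\item With $t_3$ momentum and a length that depends on the energy, each trajectory contracts the $\chi^2$ divergence by the factor $1-10^{-4}$. This holds for every target in the class and every $d$ (Theorem~\ref{thm:geo}).
\item On the target $t_k$, every log-concave momentum needs $\Omega(d/k)$ iterations. With momentum $t_r$, $3\le r\le\infty$, the number of iterations is of exact order
\begin{equation}\label{eq:rho}
\rho=\max\Big\{1,\ \frac{1+d/k}{1+d/r}\Big\}
\end{equation}
(Theorem~\ref{thm:lower} and Corollary~\ref{cor:lower}). So it is the tail index of the target that the momentum has to match.
\item For $\mu=\nu=t_k$, Metropolized leapfrog HMC can use a step size independent of $d$, and it mixes in $O(\sqrt d)$ gradient evaluations (Theorem~\ref{thm:leap}). Every log-concave momentum needs $\Omega(d)$.
\end{enumerate}

Our test function is the usual one in $L^2$ hypocoercivity \citep{dms,luwang}. We estimate it by a Bochner inequality of negative dimension, as in \citet{nguyen} and \citet{km}. On a convex measure this inequality controls the trace of a Jacobian only weakly. The new observation is that a Student momentum is weakly sensitive to the trace to exactly the same degree.

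Sec.~\ref{sec:prelim} fixes the setting. Sec.~\ref{sec:upper} proves the convergence results and Sec.~\ref{sec:lower} the lower bounds. Sec.~\ref{sec:leap} treats the leapfrog integrator, and Sec.~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

Throughout, $k\ge1$ and $\beta=d+k$. The target satisfies the following condition.
\begin{itemize}
\item[A1.] $U=\beta\log\psi$, where $\psi:\Real^d\to(0,\infty)$ is smooth and convex and $\psi^{-\beta}$ is integrable.
\end{itemize}
Convexity of $\psi$ is equivalent to
\begin{equation}\label{eq:cd}
\nabla^2U+\beta^{-1}\nabla U\otimes\nabla U\succeq0 .
\end{equation}
Thus smooth log-concave targets satisfy A1 for every $k$, and $t_k$ satisfies it with $\psi=(k+|q|^2)^{1/2}$. No bound on the derivatives of $U$ is assumed. The sublevel sets of $\psi$ are convex and have finite volume, so $\psi\ge c(1+|q|)$ for some $c>0$.

The kinetic energy $V$ is smooth and tends to infinity at infinity. It need not be symmetric or convex. Then $H$ has compact sublevel sets, and \eqref{eq:ham} is solvable for all times. Norms and inner products of functions are those of $L^2(\mu\otimes\nu)$, and $|B|$ is the Frobenius norm of a matrix $B$.

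\subsection{HMC as an Operator}

Fix a smooth function $\tau:\Real\to(0,\infty)$, possibly constant. In Secs.~\ref{sec:prelim} and~\ref{sec:upper}, an iteration follows \eqref{eq:ham} exactly, for an exponentially distributed time with mean $\tau(H(q,p))$. Write $\cT f(q)$ for the expectation of $f$ at the new position.

The motion run at speed $\tau(H)$ is the Hamiltonian flow of a function of $H$, so it preserves $\mu\otimes\nu$. Its generator
\[
\cL=\tau(H)\,(\nabla V\cdot\nabla_q-\nabla U\cdot\nabla_p)
\]
is skew-adjoint. The domain of $\cL$ contains every smooth $F$ with $F,\cL F\in L^2$. If $\Pi$ denotes integration over $p\sim\nu$, then $\cT=\Pi(I-\cL)^{-1}$ on $L^2(\mu)$. The adjoint $\cT^\dag$ is the iteration with backward motion, and the AD-HMC operator is $\cT\cT^\dag$. Both $\cT$ and $\cT^\dag$ have the Dirichlet form $\cD(f)=\langle f,f-\cT f\rangle$.

\begin{lem}\label{lem:op}
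For $f\in L^2(\mu)$, and for $\cT^\dag$ as well as $\cT$,
\begin{equation}\label{eq:drop}
\cD(f)\le\Var f-\Var\cT f\le2\cD(f).
\end{equation}
For every $F$ in the domain of $\cL$,
\begin{equation}\label{eq:var}
2\langle f,\cL F\rangle-\|F\|^2-\|\cL F\|^2\ \le\ \cD(f)\ \le\ \|f-F\|^2+\|\cL F\|^2 .
\end{equation}
\end{lem}

\begin{proof}
Let $G=(I-\cL)^{-1}f$. The decomposition $f=G-\cL G$ is orthogonal. Hence $\langle f,\cT f\rangle=\|G\|^2$ and $\cD(f)=\|\cL G\|^2$. Now \eqref{eq:drop} follows from $\|\cT f\|\le\|G\|$ and from $\|f\|^2-\|\cT f\|^2=2\cD(f)-\|f-\cT f\|^2$. For $\cT^\dag$, replace $\cL$ by $-\cL$.

The first inequality in \eqref{eq:var} follows from
\[
2\langle f,\cL F\rangle=-2\langle\cL G,F+\cL F\rangle\le\cD(f)+\|F\|^2+\|\cL F\|^2 .
\]
For the second, represent $\cL$ as multiplication by $it$ with $t$ real. Then $\cL G=(it(f-F)+\cL F)/(1-it)$, and the Cauchy--Schwarz inequality applies pointwise.
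\end{proof}

\subsection{Notions of Convergence}

Let $\mu_n$ be the law after $n$ iterations, run forward or backward in any prescribed order. This covers both HMC and AD-HMC. Put $f_n=d\mu_n/d\mu$ and $\chi^2_n=\Var f_n$. The total variation distance from $\mu_n$ to $\mu$ is at most $\chi_n/2$. The start is \emph{$w$-warm} if $f_0\le w$. In that case $f_n\le w$ for all $n$, and $\chi_0^2\le w$. By \eqref{eq:drop}, for $C\ge1$ and $\varepsilon\ge0$,
\begin{equation}\label{eq:rec}
\Var f_n\le C\cD(f_n)+\varepsilon\ \text{ for all }n
\quad\Longrightarrow\quad
\chi_n^2\le(1-1/C)^n\chi_0^2+\varepsilon .
\end{equation}

We shall compare HMC with a diffusion. A \emph{weight} is a smooth function $\omega>0$ with $|\nabla\omega|\le1$. Put
\[
A\varphi=\operatorname{div}(\omega^2\nabla\varphi)-\omega^2\nabla U\cdot\nabla\varphi .
\]
This is the weighted Laplacian of the complete metric $\omega^{-2}|dq|^2$ and the measure $\mu$. It is therefore essentially self-adjoint on $C_c^\infty$ \citep[Sec.~3.2]{bgl}. Define $\cE_\omega(f)=\langle f,f-(I-A)^{-1}f\rangle$. Then
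\begin{align}
\cE_\omega(f)&=\inf_{g\in C_c^\infty}\big\{\|f-g\|^2+\|\omega\nabla g\|^2\big\}\label{eq:inf}\\
&=\sup_{\varphi\in C_c^\infty}\big\{-2\langle f,A\varphi\rangle-\|\omega\nabla\varphi\|^2-\|A\varphi\|^2\big\}.\label{eq:sup}
\end{align}
Indeed, both quadratic functionals are optimized at $(I-A)^{-1}f$, and $C_c^\infty$ is a core. For a constant weight $\omega=\tau$, the spectral theorem shows that $\cE_\tau(f)$ is, within a factor $2$, the variance that $f$ loses under the overdamped Langevin diffusion in time $\tau^2$.

\section{Dimension-Free Convergence in $\chi^2$}\label{sec:upper}

\subsection{A Condition on the Momentum}

For a $d\times d$ matrix $B$ with traceless part $B^\circ=B-(\tr B)I/d$, put
\begin{equation}\label{eq:norm}
[B]^2=|B|^2-\frac{(\tr B)^2}{\beta}=|B^\circ|^2+\frac{(\tr B)^2}{d\,(1+d/k)} .
\end{equation}
We use two conditions on $\nu$, $\tau$ and a weight $\omega$.
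\begin{itemize}
\item[A2.] $\int(p\cdot B\nabla V(p)-\tr B)^2\,d\nu(p)\le\Lambda[B]^2$ for every matrix $B$.
\item[A3.] $\int(e\cdot p)^2\,\tau(H(q,p))^{-2}\,d\nu(p)\le\sigma^2\omega(q)^{-2}$ for every $q$ and unit vector $e$.
\end{itemize}
Under A2 the function $p\cdot B\nabla V$ is integrable, and an integration by parts shows that its mean is $\tr B$.

\begin{thm}\label{thm:main}
Assume A1--A3, and put $M=1+\sigma^2+8\Lambda$. Then
\[
\cD(f)\ge M^{-1}\cE_\omega(f)\qquad\text{for all }f\in L^2(\mu).
\]
\end{thm}

\begin{proof}
Fix $\varphi\in C_c^\infty$. Let $u=\omega^2\nabla\varphi$ and $B_{ij}=\partial_ju_i$, so that $A\varphi=\tr B-u\cdot\nabla U$. Take
\[
F=-\frac{u(q)\cdot p}{M\,\tau(H)} .
\]
Since $H$ is conserved,
\[
\cL F=-M^{-1}(A\varphi+W),\qquad W=p\cdot B\nabla V-\tr B .
\]
As $\Pi W=0$, the function $W$ is orthogonal to $f$ and to $A\varphi$. By A3, $\|F\|^2\le M^{-2}\sigma^2\|\omega\nabla\varphi\|^2$. By A2 and Lemma~\ref{lem:boch} below,
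\[
\|W\|^2\le8\Lambda\big(\|A\varphi\|^2+\|\omega\nabla\varphi\|^2\big).
\]
So $F$ is in the domain of $\cL$, and \eqref{eq:var} gives
\[
\cD(f)\ge M^{-1}\big\{-2\langle f,A\varphi\rangle-\|\omega\nabla\varphi\|^2-\|A\varphi\|^2\big\}.
\]
Take the supremum over $\varphi$ and use \eqref{eq:sup}.
\end{proof}

The first of the next two lemmas completes this proof. The second verifies A2 for Student momenta.

\begin{lem}\label{lem:boch}
With $\varphi$, $u$ and $B$ as above, $\int[B]^2d\mu\le8(\|A\varphi\|^2+\|\omega\nabla\varphi\|^2)$.
\end{lem}

\begin{proof}
Write $y=A\varphi$. Two integrations by parts and \eqref{eq:cd} give
\begin{align*}
\int y^2d\mu=-\int u\cdot\nabla y\,d\mu
&=\int\big(\tr(B^2)+u\cdot\nabla^2U\,u\big)d\mu\\
&\ge\int\Big(\tr(B^2)-\frac{(\tr B-y)^2}{\beta}\Big)d\mu .
\end{align*}
We have $B-B^{\top}=2\omega(\nabla\varphi\otimes\nabla\omega-\nabla\omega\otimes\nabla\varphi)$, so
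\[
|B|^2-\tr(B^2)=\tfrac12|B-B^\top|^2\le4\omega^2|\nabla\varphi|^2 .
\]
Since $d(1+d/k)\le\beta^2$, \eqref{eq:norm} gives $|\tr B|\le\beta[B]$. Expanding the square and using $\beta\ge2$, we obtain
\[
\int[B]^2d\mu\le\int\big(\tfrac32y^2+2|y|\,[B]+4\omega^2|\nabla\varphi|^2\big)d\mu .
\]
It remains to use $2|y|[B]\le2y^2+\frac12[B]^2$.
\end{proof}

\begin{lem}\label{lem:student}
For $3\le r\le\infty$, the momentum $t_r$ satisfies A2 with $\Lambda=2\rho$, where $\rho$ is given by \eqref{eq:rho}. Moreover, $\ex\,p\otimes p\preceq3I$ and $\ex\,\nabla V\otimes\nabla V\preceq I$. If $r=3$, then $\rho\le3$.
\end{lem}

\begin{proof}
Let $r<\infty$ and $\alpha=d+r$. Then $p\cdot B\nabla V=\alpha b\,\theta\cdot B\theta$. Here $\theta=p/|p|$ is uniform on the sphere, and $b=|p|^2/(r+|p|^2)$ is an independent Beta$(d/2,r/2)$ variable. If $B_s$ is the symmetric part of $B$, then
\[
\ex\,b^2=\frac{d(d+2)}{\alpha(\alpha+2)},\qquad
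\ex(\theta\cdot B\theta)^2=\frac{(\tr B)^2+2|B_s|^2}{d(d+2)} .
\]
Therefore
\begin{align*}
\Var(p\cdot B\nabla V)&=\frac{2\alpha}{\alpha+2}\Big(|B_s|^2-\frac{(\tr B)^2}{\alpha}\Big)\\
&\le2\Big(|B^\circ|^2+\frac{(\tr B)^2}{d\,(1+d/r)}\Big)\le2\rho[B]^2 .
\end{align*}
The covariance of $p$ is $\frac r{r-2}I$. That of $\nabla V$ is $\frac{\alpha^2}{rd}\ex[b(1-b)]\,I=\frac\alpha{\alpha+2}I$. For $r=\infty$ the variance above is $2|B_s|^2$, and both covariances are $I$. Finally, $(1+d/k)/(1+d/3)\le3$ because $k\ge1$.
\end{proof}

The case $B=I$ shows the difference between the momenta. The variance of $p\cdot\nabla V$ is $2d$ for the Gaussian, and is less than $2r$ for $t_r$.

Symmetry plays no role. Add to the kinetic energy of $t_3$ a smooth function $\zeta$ with $\zeta$, $|\nabla\zeta|$ and $p\cdot\nabla\zeta$ bounded, such as $\arctan p_1$. The density changes by a bounded factor. The new term $p\cdot B\nabla\zeta$ has mean square $O(|B^\circ|^2+(\tr B)^2/d^2)=O([B]^2)$. So these asymmetric momenta also satisfy A2 with $\Lambda$ independent of $d$.

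\subsection{Geometric Convergence}

The target does not change when $\psi$ is multiplied by a constant, so we may assume that $\psi(q)\ge|q|$. Let $m>0$ satisfy $\mu(|q|\le m)\ge2/3$.

\begin{thm}\label{thm:geo}
Assume A1, with $\psi(q)\ge|q|$. Take the momentum $t_3$, with
\[
V(p)=\frac{d+3}2\log\frac{3+|p|^2}{d+3},\qquad\tau(H)=m+e^{H/\beta}.
\]
Then, for HMC and for AD-HMC,
\[
\chi_n^2\le(1-10^{-4})^n\,\chi_0^2 .
\]
The mean trajectory length at equilibrium is at most $m+3\int\psi\,d\mu$. For $k>1$ this is finite, and for $\mu=t_k$ it is $O_k(\sqrt d)$.
\end{thm}

\begin{proof}
Let $\alpha=d+3$ and $Y=(3+|p|^2)/\alpha$. Then $e^{H/\beta}=\psi Y^{\alpha/2\beta}$ and $0<\alpha/\beta\le2$. Since $\ex Y\le3$ and $\ex Y^{-1}=1$, Jensen's inequality gives $\ex Y^s\le3$ for $|s|\le1$. This proves the bound on the mean length. The integral $\int\psi\,d\mu$ is finite for $k>1$ because $\psi\ge c(1+|q|)$. For $t_k$, take $\psi=(k+|q|^2)^{1/2}$.

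Since $\tau\ge m$, the integral in A3 is at most $3/m^2$. Since $\tau\ge e^{H/\beta}$, it is also at most
\[
\frac{\ex[\,|p|^2Y^{-\alpha/\beta}]}{d\,\psi^2}\le\frac{\alpha\,\ex Y^{1-\alpha/\beta}}{d\,\psi^2}\le\frac{12}{|q|^2}.
\]
So A3 holds with $\omega=(m^2+|q|^2)^{1/2}$ and $\sigma^2=15$. By Lemma~\ref{lem:student}, Theorem~\ref{thm:main} applies with $\Lambda=6$ and $M=64$.

For $g\in C_c^\infty$, Lemma~\ref{lem:wp} below gives $(\Var f)^{1/2}\le\|f-g\|+\sqrt{128}\,\|\omega\nabla g\|$. By \eqref{eq:inf} and the Cauchy--Schwarz inequality,
\[
\Var f\le129\,\cE_\omega(f)\le129\cdot64\,\cD(f)\le10^4\,\cD(f).
\]
Now apply \eqref{eq:rec}.
\end{proof}

Inequalities of the following kind, and their derivation from the Brunn--Minkowski property, are due to \citet{bobkov} and \citet{bl}. We include a proof in order to have an absolute constant.

\begin{lem}\label{lem:wp}
Let $\mu$ satisfy A1, or be such a measure conditioned on a ball. If $\mu(|q|\le m)\ge2/3$, then for $g\in C_c^\infty$,
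\[
\Var_\mu g\le64\int(m+|q|)^2|\nabla g|^2d\mu .
\]
\end{lem}

\begin{proof}
By the theorem of \citet{borell}, for sets $S,K$ of positive measure and $0<\epsilon<1$,
\begin{equation}\label{eq:bm}
\mu((1-\epsilon)S+\epsilon K)\ge\big((1-\epsilon)\mu(S)^{-1/k}+\epsilon\mu(K)^{-1/k}\big)^{-k}.
\end{equation}
Take $K=\{|q|\le m\}$ and $\mu(S)\le1/2$. The right side increases with $\epsilon$, and its derivative at $0$ is
\[
k\mu(S)\big(1-(\mu(S)/\mu(K))^{1/k}\big)\ge\mu(S)\big(1-\mu(S)/\mu(K)\big)\ge\mu(S)/4 .
\]

Let $\phi\ge0$ be Lipschitz and constant outside a compact set, with $\mu(\phi>0)\le1/2$. Put $\phi_\epsilon(q)=\sup_{z\in K}\phi((q-\epsilon z)/(1-\epsilon))$. Then $\{\phi_\epsilon>t\}=(1-\epsilon)\{\phi>t\}+\epsilon K$. The quotients $(\phi_\epsilon-\phi)/\epsilon$ are uniformly bounded for $\epsilon\le1/2$. Their upper limit as $\epsilon\to0$ is at most $(m+|q|)|\nabla\phi|$ almost everywhere. Integrating \eqref{eq:bm} over the level sets and using Fatou's lemma on both sides gives
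\[
\int\phi\,d\mu\le4\int(m+|q|)|\nabla\phi|\,d\mu .
\]
Apply this to $\phi=(g-a)_\pm^2$, where $a$ is a median of $g$. Use the Cauchy--Schwarz inequality, and add the two results.
\end{proof}

We next take $\tau$ constant. Rescaling the momentum is the same as rescaling time, so momenta have to be compared at equal speed. We say that $\nu$ has \emph{unit speed} if $\ex\,\nabla V\otimes\nabla V\preceq I$. The Student momenta have unit speed by Lemma~\ref{lem:student}.

\begin{cor}\label{cor:const}
Assume A1, and let $\tau$ be constant.
\begin{enumerate}
\item[(i)] Every momentum of unit speed has $\cD\le\cE_\tau$. The momentum $t_r$, $3\le r\le\infty$, has $\cD\ge\cE_\tau/(20\rho)$.
\item[(ii)] With momentum $t_r$, $3\le r\le\infty$, and a $w$-warm start,
\[
\chi_n^2\le w\,e^{-n/(5140\rho)}+w^2\mu(|q|>\tau).
\]
\end{enumerate}
\end{cor}

\begin{proof}
For $g\in C_c^\infty(\Real^d)$, unit speed gives $\|\cL g\|\le\tau\|\nabla g\|$. So \eqref{eq:var} and \eqref{eq:inf} give $\cD\le\cE_\tau$. For $t_r$, Theorem~\ref{thm:main} applies with $\omega=\tau$, $\sigma^2=3$ and $M=4+16\rho\le20\rho$.

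For (ii), let $K=\{|q|\le\tau\}$ and let $f_K$ be the mean of $f$ on $K$. Lemma~\ref{lem:wp} with $m=\tau$ shows that $\mu(\cdot\,|K)$ has Poincar\'e constant at most $256\tau^2$. As in the proof of Theorem~\ref{thm:geo}, it follows that $\int_K(f-f_K)^2d\mu\le257\,\cE_\tau(f)$. If $0\le f\le w$, then
\[
\Var f\le257\cdot20\rho\,\cD(f)+w^2\mu(K^c),
\]
and \eqref{eq:rec} applies.
\end{proof}

By (i) and \eqref{eq:drop}, no momentum of unit speed reduces $\chi^2$ in one iteration by more than $120$ times as much as $t_3$ does. This holds for every target in the class, every initial density and every $\tau$. By (ii), if $\int|q|^2d\mu\le d$ and the warmness and accuracy are fixed, then $t_3$ needs $O(1)$ trajectories of mean length $O(\sqrt d)$.

\section{Slow Convergence for Log-Concave Momenta}\label{sec:lower}

The lower bound holds for a much wider family of algorithms. Suppose that iteration $j$ draws a fresh momentum from a law $\nu_j\propto e^{-V_j}$ on some Euclidean space. It then applies any Markov kernel $z\mapsto z'$ that preserves $\mu\otimes\nu_j$, and discards the momentum. With $H_j=U+V_j$ and $z\sim\mu\otimes\nu_j$, define the \emph{energy defect}
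\[
e_j=\ex\,\big(H_j(z')-H_j(z)\big)_+ .
\]
Exact motion has $e_j=0$, whatever its length and direction. A Metropolis--Hastings step based on the energy has $e_j\le\sup_{x>0}xe^{-x}<1$. This includes AD-HMC with one rejection step for both motions, where the momentum is a pair in $\Real^{2d}$. If $z'$ is selected from a computed orbit through $z$ with weights $e^{-H_j}$, as in the multinomial No-U-Turn sampler, then $e_j$ is at most the mean number of new points on the orbit. For all these numerical schemes,
\[
\Gamma=\sum_{j\le n}\max\{1,e_j\}\ \ge\ n
\]
is a lower bound on the mean number of gradient evaluations in $n$ iterations at equilibrium.

\begin{thm}\label{thm:lower}
Let $\mu=t_k$ and $d\ge2$. There is a $3$-warm start, depending only on $\mu$, with the following property. If $\Var_{\nu_j}V_j\le v$ for all $j$, and the total variation distance to $\mu$ after $n$ iterations is at most $1/4$, then
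\[
\sqrt{nv}+\sum_{j\le n}e_j\ \ge\ \frac1{216}\sqrt{\frac{d\,(1+d/k)}2}.
\]
\end{thm}

The proof makes rigorous the picture of a random walk across energy levels in \citet{bet16}. It does not use reversibility.

\begin{proof}
Run the chain from $q_0\sim\mu$. Let $p_j$ and $p_j'$ be the momenta at the start and the end of iteration $j$, and let $\Delta_j$ be the change of $H_j$. Then
\[
U(q_n)-U(q_0)=\sum_jV_j(p_j)-\sum_jV_j(p_j')+\sum_j\Delta_j .
\]
The $p_j$ are independent with laws $\nu_j$, and so are the $p_j'$. Indeed, $(q_j,p_j')\sim\mu\otimes\nu_j$, and all later variables are functions of $q_j$ and of fresh randomness. Also $\ex\Delta_j=0$, so $\ex|\Delta_j|=2e_j$. Hence
\[
\ex|U(q_n)-U(q_0)|\le2\Theta,\qquad\Theta=\sqrt{nv}+\sum_je_j .
\]

Put $s^2=d(1+d/k)/2$, and let $u_1<u_2$ be the quantiles of $U$ of orders $1/3$ and $2/3$. By Lemma~\ref{lem:energy} below, $u_2-u_1\ge s/3$. Start from $\mu$ conditioned on $\{U\le u_1\}$, which is $3$-warm. By Markov's inequality, the probability that $U(q_n)\ge u_2$ is then at most $18\Theta/s$. By assumption this probability is at least $1/3-1/4$. So $\Theta\ge s/216$.
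\end{proof}

\begin{lem}\label{lem:energy}
Let $q\sim t_k$ with $d\ge2$, let $U=\frac\beta2\log(k+|q|^2)$, and put $s^2=d(1+d/k)/2$. Then $s^2\le\Var U\le(1+4/k)s^2$, and the density of $U$ is at most $1/s$.
\end{lem}

\begin{proof}
Let $S=\log(1+|q|^2/k)$, so that $e^{-S}$ has the Beta$(k/2,d/2)$ law. The variance of $S$ is a difference of two values of the trigamma function:
\[
\Var S=\int_{k/2}^{\beta/2}\sum_{i\ge0}\frac2{(x+i)^3}\,dx .
\]
The sum lies between $x^{-2}$ and $x^{-2}+2x^{-3}$, and $\int_{k/2}^{\beta/2}x^{-2}dx=4s^2/\beta^2$. This gives the bounds on the variance. The density of $S$ is proportional to $e^{-kx/2}(1-e^{-x})^{d/2-1}$, which is log-concave. A log-concave density on the line is bounded by the reciprocal of its standard deviation \citep[Lemma~5.5]{lv}.
\end{proof}

\begin{cor}\label{cor:lower}
Let $\mu=t_k$ and $d\ge2$. Consider the task of reaching total variation distance $1/4$ from every $3$-warm start. There are absolute constants $c,C>0$ such that the following hold.
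\begin{enumerate}
\item[(i)] If every $\nu_j$ is log-concave on $\Real^d$ or $\Real^{2d}$, the task requires $\Gamma\ge cd/k$.
\item[(ii)] With exact motion and momentum $t_r$, $3\le r\le\infty$, it requires $c\rho$ iterations, whatever the trajectory lengths. Conversely, $C\rho$ iterations of mean length $C\sqrt d$ suffice.
\end{enumerate}
\end{cor}

\begin{proof}
A log-concave density $e^{-V}$ on $\Real^\ell$ satisfies $\Var V\le\ell$ \citep{nguyen,fmw}. In case (i), Theorem~\ref{thm:lower} therefore gives $\sqrt{2d\Gamma}+\Gamma\ge d/(216\sqrt{2k})$. Either $\Gamma\ge d$, or the left side is at most $3\sqrt{d\Gamma}$. This proves (i).

In case (ii), $e_j=0$ and $v\le2d(1+d/r)$. This follows from Lemma~\ref{lem:energy} with $r$ in place of $k$, or from $v=d/2$ if $r=\infty$. Theorem~\ref{thm:lower} and $n\ge1$ give $n\ge c\rho$. The converse is Corollary~\ref{cor:const}(ii), since the laws of $|q|^2/d$ under $t_k$ are tight uniformly in $d$ and $k\ge1$.
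\end{proof}

The Laplace momentum is log-concave, so it does not help. A product of one-dimensional Cauchy momenta has $v=O(d)$, so it does not help either. The proof also applies, by conditioning, when the $\nu_j$ are drawn at random independently of the chain. Thus random mass matrices cannot reproduce the gain, although $t_3$ is a scale mixture of Gaussians.

\section{HMC with Approximate Hamiltonian Motion}\label{sec:leap}

We now take literally the proposal of \citet{gln} to match the momentum to the target, and set $\nu=\mu=t_k$. Fix a step size $h>0$, and write $x=k+|q|^2$, $y=k+|p|^2$ and $a=h\beta$. Then $H=\frac\beta2\log(xy)$, and a leapfrog step is
\begin{equation}\label{eq:leap}
\hat p=p-\frac{a\,q}{2x},\qquad q'=q+\frac{a\,\hat p}{\hat y},\qquad p'=\hat p-\frac{a\,q'}{2x'},
\end{equation}
where $\hat y=k+|\hat p|^2$ and $x'=k+|q'|^2$.

\subsection{An Exact Invariant}

The map \eqref{eq:leap} is a vector form of the integrable map of \citet{mcmillan}; see also \citet{suris}. We verify the invariant directly.

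\begin{lem}\label{lem:inv}
The map \eqref{eq:leap} conserves $q\wedge p$ and $I=xy+a^2k/(4x)$. After any number $N$ of steps,
\begin{equation}\label{eq:err}
H(q_N,p_N)-H(q_0,p_0)\le\frac{h^2k\beta^3}{8x_0^2y_0}.
\end{equation}
\end{lem}

\begin{proof}
Each substep conserves $q\wedge p$. Substituting $p=\hat p+aq/(2x)$ gives $I=x\hat y+a\,q\cdot\hat p+a^2/4$. In the same way, $I'=x'\hat y-a\,q'\cdot\hat p+a^2/4$. The middle substep gives $x'\hat y=x\hat y+a\,(q+q')\cdot\hat p$, so $I'=I$. Finally,
\[
x_Ny_N\le I=x_0y_0\Big(1+\frac{a^2k}{4x_0^2y_0}\Big),
\]
and \eqref{eq:err} follows on taking logarithms.
\end{proof}

At equilibrium $x_0$ and $y_0$ are of order $\beta$. So the right side of \eqref{eq:err} is of order one, uniformly in $d$ and $N$. By comparison, the usual scaling for product targets is $h\sim d^{-1/4}$ \citep{beskos}.

\subsection{Convergence of Leapfrog HMC}

Consider the following chain. With probability $1/2$ it stays where it is. Otherwise it draws $p\sim t_k$ and $N$ uniform on $\{1,\dots,\lceil\sqrt\beta\,\rceil\}$. It takes $N$ leapfrog steps and accepts the end point with probability $\min\{1,e^{-\Delta H}\}$.

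\begin{thm}\label{thm:leap}
Fix $k\ge1$, $h>0$, $w\ge1$ and $\varepsilon\in(0,1)$. There are $n_0$ and $d_0$, depending only on these numbers, such that for all $d\ge d_0$ and every $w$-warm start this chain has $\chi^2_{n_0}\le\varepsilon$. It therefore needs $O(\sqrt d)$ gradient evaluations.
\end{thm}

\begin{proof}
Put $\delta=\beta^{-1/2}$ and $X=\delta^2x$. As $d\to\infty$, the law of $X$ under $\mu$ converges to an inverse gamma law. Choose $R>1$ so that $S=\{1/R\le X\le R\}$ has $\mu(S^c)\le\varepsilon/(2w^2)$ for large $d$. Below, $d$ is large, and $c,C$ are positive constants that depend only on $k,h,R$.

Let $\cD$ now denote the Dirichlet form of this chain, and let $f_S$ be the mean of $f$ on $S$. We shall prove that
\begin{equation}\label{eq:goal}
\int_S(f-f_S)^2d\mu\le C\,\cD(f).
\end{equation}
This gives $\Var f\le C\cD(f)+\varepsilon/2$ for $0\le f\le w$. The chain is reversible and lazy, so the first inequality in \eqref{eq:drop} holds for it. The theorem then follows from \eqref{eq:rec}.

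\emph{Step 1: the radial motion.}
Put $\xi=\delta\,q\cdot p$, $Z=\delta^2\hat y$ and $E=\delta^4I+h^2/4$. By Lemma~\ref{lem:inv}, $E$ is conserved. Using $q\cdot\hat p=q\cdot p-\frac a2(1-k/x)$, the step \eqref{eq:leap} gives
\begin{align*}
XZ&=E-h\delta\xi-\frac{h^2k\delta^2}{2X},\\
X'-X&=\frac1Z\Big(2h\delta\xi+h^2k\delta^2\Big(\frac1X-\frac1Z\Big)\Big),\\
\xi'-\xi&=hk\delta\Big(\frac1{2X}+\frac1{2X'}-\frac1Z\Big).
\end{align*}
Thus $(X',\xi')=(X,\xi)+\delta\,b(X,\xi,E,\delta)$, where $b$ is smooth near $\{X>0,\,E>0,\,\delta=0\}$. This is a consistent one-step scheme, with step $\delta$, for
\begin{equation}\label{eq:ode}
\frac d{dt}\log X=\frac{2h\xi}E,\qquad\frac{d\xi}{dt}=hk\Big(\frac1X-\frac XE\Big).
\end{equation}
The system \eqref{eq:ode} conserves $\xi^2/E+k/X+kX/E$, so its orbits stay in compact subsets of $\{X>0\}$.

Let $q_0\in S$. Write $p_0=\eta\,q_0/|q_0|+p^\perp$ with $p^\perp\perp q_0$, and put $W=\delta^2(k+|p^\perp|^2)$. The initial data are
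\[
\xi_0=\eta\sqrt{X_0-k\delta^2},\qquad E=X_0(W+\delta^2\eta^2)+\frac{h^2k\delta^2}{4X_0}+\frac{h^2}4 .
\]

We claim that there are $L>0$ and $t_0\in(0,1/4)$ with the following property. Take these data at $\delta=0$, with any $X_0\in[1/R,R]$ and $W\in[1,2]$. Then, throughout $[t_0,2t_0]$, the solution of \eqref{eq:ode} has $X>2R$ if $\eta=L$, and $X<1/(2R)$ if $\eta=-L$.

To see this, put $L=L_0/t_0$ and use the variables $s=t/t_0$ and $t_0\xi$. The second equation in \eqref{eq:ode} acquires a factor $t_0^2$. At $t_0=0$ the solutions are $\log X=\log X_0\pm2hL_0\sqrt{X_0}\,s/E$. Choose $L_0$ large, and then $t_0$ small. The claim follows by continuous dependence on parameters.

Let $\mathcal G$ be the event $\{1\le W\le2,\ |\eta|\le L\}$. On $\mathcal G$, the discrete Gronwall inequality shows that the iterates with $N\delta\le2$ are within $C\delta$ of the solution of \eqref{eq:ode}. In particular, $X_N$ and $Z_N$ lie in $[c,C]$. Applied to the differentiated recursion, the same inequality gives $|\partial X_N/\partial\eta|\le C$. So for $N\delta\in[t_0,2t_0]$ the map $\eta\mapsto X_N$ is $C$-Lipschitz on $[-L,L]$, and its image contains $[1/R,R]$. The preimage of a Borel set $J\subset[1/R,R]$ therefore has Lebesgue measure at least $|J|/C$.

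The law of $W$ converges to an inverse gamma law. Given $W$, the density of $\eta$ is proportional to $(1+\eta^2/(\beta W))^{-\beta/2}$, and it converges to the $N(0,W)$ density uniformly on $\mathcal G$. So $W\in[1,2]$ has probability at least $c$, and the conditional density of $\eta$ is at least $c$ on $\mathcal G$. By \eqref{eq:err}, the acceptance probability on $\mathcal G$ is at least $e^{-h^2kR^2/8}$. The event $N\delta\in[t_0,2t_0]$ has probability at least $c$.

Consequently, from any $q_0\in S$, the next value of $X$ lies in $J$ with probability at least $c|J|$. By Lemma~\ref{lem:energy}, the density of $X$ under $\mu$ is at most $C$ on $[1/R,R]$. Hence, for radial $f$,
\[
\cD(f)\ge c\iint_{S\times S}(f(q)-f(q'))^2\,d\mu(q)\,d\mu(q').
\]
Since $\mu(S)\ge1/2$, this proves \eqref{eq:goal} for radial $f$.

\emph{Step 2: the angular motion.}
Write $f=f^{\rm rad}+g$, where $f^{\rm rad}$ is radial and $g$ has mean zero on each sphere about the origin. Condition on $(|q_0|,\eta,W,N)$. These determine the acceptance probability, and $(q_0,q_N)$ is then a fixed pair of vectors moved by a uniform orthogonal map. So $\cD(f)=\cD(f^{\rm rad})+\cD(g)$. The left side of \eqref{eq:goal} splits in the same way, and it remains to treat $g$.

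The trajectory lies in the plane of $q_0$ and $p_0$. Let $\theta_N$ be the oriented angle from $q_0$ to $q_N$. By the Funk--Hecke and Laplace formulas, averaging over the points at angle $\theta$ multiplies spherical harmonics of degree $\ell$ by $\ex(\cos\theta+i\upsilon\sin\theta)^\ell$. Here $\upsilon$ is one coordinate of a uniform unit vector in $\Real^{d-1}$. For $\ell\ge1$ and $d\ge3$, the modulus of this factor is at most
\[
\Big(\cos^2\theta+\frac{\sin^2\theta}{d-1}\Big)^{1/2}\le1-\frac{\sin^2\theta}4 .
\]
Under the conditioning we therefore have
\begin{equation}\label{eq:ang}
\ex\,(g(q_N)-g(q_0))^2\ge\tfrac14\sin^2\theta_N\ \ex\,g(q_0)^2 .
\end{equation}

By Lemma~\ref{lem:inv}, $q_N\wedge q_{N+1}=(h/Z_N)\,q_0\wedge p_0$. For $q_0\in S$, on $\mathcal G$, this gives
\[
\sin^2(\theta_{N+1}-\theta_N)\ge\frac{h^2(X_0-k\delta^2)(W-k\delta^2)}{Z_N^2X_NX_{N+1}}\ge c .
\]
Hence $|\sin\theta_N|+|\sin\theta_{N+1}|\ge c$, and the average of $\sin^2\theta_N$ over $N$ is at least $c$. Combine this with \eqref{eq:ang} and with the lower bounds on the probabilities of $\mathcal G$ and of acceptance. We obtain $\cD(g)\ge c\int_Sg^2d\mu$, which completes the proof of \eqref{eq:goal}.
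\end{proof}

By Corollary~\ref{cor:lower}(i), every log-concave momentum needs $\Omega(d)$ gradient evaluations on the same target, for any integrator, step size and trajectory length.

\section{Conclusions}\label{sec:concl}

The momentum distribution can change the dependence of HMC on the dimension. On convex measures a fixed Student momentum is optimal up to an absolute constant, and with an energy-dependent length it converges at an absolute geometric rate. Log-concave momenta can lose a factor $d$ in the number of iterations, and asymmetry does not repair this loss.

Our general upper bounds concern exact motion with random trajectory lengths. The separation in gradient evaluations is proved only for the Student target, with constants that are not explicit. It remains open whether, under suitable smoothness assumptions, a discretization keeps the gain on the whole class.

\end{document}
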